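# Entropic Optimal Transport at a Linear Rate Nearly Independent of the Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With regularization $\varepsilon$, Sinkhorn's algorithm can need of order $1/\varepsilon$ iterations to halve its error. For the quadratic cost, we give a variant that needs $O(\log^2(1/\varepsilon))$ iterations, each with the same order of cost. The variant computes the residual at temperature $\varepsilon$ and averages it over clusters of targets that are indistinguishable at a higher temperature. The bound holds from any starting point and for every compactly supported target, whatever the number, positions and weights of its atoms. The source may be any density bounded above and below on a convex set, or a discretization of such a density at mesh $O(\varepsilon)$. In the same class, we show that no $\varepsilon$-scaling schedule has a comparable guarantee. The proof rests on a computable two-sided estimate of the dual gap, tight up to logarithms, which needs no regularity of the transport.

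## 1 INTRODUCTION

Let $\rho,\mu$ be compactly supported probability measures on $\mathbb R^d$. Entropic optimal transport with quadratic cost is equivalent to

$$\max_{\pi\in\Pi(\rho,\mu)}\ \int\langle x,y\rangle\,d\pi-\varepsilon\,\mathrm{KL}(\pi\,|\,\rho\otimes\mu),\tag{P}$$

where $\Pi(\rho,\mu)$ is the set of couplings and $\varepsilon>0$ is the temperature. Since Cuturi (2013), the standard solver has been Sinkhorn's algorithm, which needs only sums against a Gibbs kernel and linear memory. Its weakness is that it slows down as $\varepsilon\to0$.

This slowdown is well quantified. The classical contraction factor is $1-e^{-\Theta(1/\varepsilon)}$ (Franklin & Lorenz, 1989). A marginal error $\delta$ is reached in about $1/(\varepsilon\delta)$ iterations (Dvurechensky et al., 2018; Ghosal & Nutz, 2022). When $\rho$ has a density bounded above and below on a convex set, Chizat, Delalande and Vaškevičius (2024) proved the factor $1-\Theta(\varepsilon^2)$. They improved it to $1-\Theta(\varepsilon)$ for log-concave sources, and this order is sharp. Momentum has been studied as a remedy (L. Chen & Xu, 2026). Methods of other kinds reach high accuracy through linear systems, network flows or augmenting paths (Cohen et al., 2017; Kitagawa et al., 2019; L. Chen et al., 2022; Agarwal et al., 2024).

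In practice the usual remedy is $\varepsilon$-scaling, which starts at a high temperature and cools down (Schmitzer, 2019). The known guarantees have iteration counts polynomial either in the number of points (J. Chen et al., 2022) or in the inverse accuracy (Chizat, 2024; Lipinski & Buze, 2026). In the semi-discrete setting, Delalande (2022) proved that the dual problem is strongly convex at its optimum uniformly as $\varepsilon\to0$. He deduced that the potentials are stable in $\varepsilon$, and suggested that this might lead to faster algorithms using several temperatures.

We give such an algorithm, with contraction factor $1-c/\log^2(1/\varepsilon)$. It uses temperatures as a multigrid method uses grids. The residual is always that of problem (P), and higher temperatures only determine how it is averaged and how long the step is. No Hessian system is formed or solved.

Several ingredients are borrowed. The multilevel structure follows Bramble, Pasciak and Xu (1990). In optimal transport, coarse-to-fine initializations (Mérigot, 2011) and a fixed Laplace preconditioner (Jacobs & Léger, 2020) are related devices. Our variance inequality localizes the Prékopa–Leindler argument of Delalande (2022), and summing local inequalities of this type is in the spirit of Letrouit and Mérigot (2024). We use sections of a convex function as Caffarelli and Gutiérrez (1997) do. Their doubling hypothesis fails for general targets, and we replace it with the overlap property of Macbeath regions (Ewald, Larman & Rogers, 1970). Proposition 6.1 is a real counterpart of Aubin's (1984) comparison of Monge–Ampère energies.

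Section 2 states the results, and Section 3 reduces the main one to two estimates of the dual gap. Section 4 describes the geometry of the clusters. The two estimates are proved in Sections 5 and 6.

## 2 CONVERGENCE BOUNDS FOR A REHEATED SINKHORN ALGORITHM

### 2.1 Entropic Optimal Transport and Its Dual

Let $\mathcal X\ni0$ be a compact convex set and let $\mathcal Y$ be the support of $\mu$. After rescaling, both have diameter at most $1$. We take $\varepsilon\in(0,1/2]$.

**Assumption 1.** For some $\kappa\ge1$, there are a probability density $\bar\rho$ on $\mathcal X$ with $\kappa^{-1}\le\bar\rho\le\kappa$ and a coupling $\gamma(d\bar x,dx)$ of $\bar\rho$ and $\rho$ under which $|\bar x-x|\le\kappa\varepsilon$.

The case $\rho=\bar\rho$ covers the semi-discrete and continuous settings. Rounding $\bar\rho$ to a grid of mesh $O(\varepsilon)$ gives fully discrete problems. Nothing more is assumed about $\mu$.

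For $\psi\in C(\mathcal Y)$ and $x\in\mathbb R^d$, set

$$\varphi(x)=\varepsilon\log\int e^{(\langle x,y\rangle-\psi(y))/\varepsilon}d\mu(y),\qquad \pi_x(dy)=e^{(\langle x,y\rangle-\psi(y)-\varphi(x))/\varepsilon}\mu(dy).$$

The plan $\pi=\rho(dx)\pi_x(dy)$ has second marginal $\nu=\int\pi_x\,d\rho$. The dual functional is $F(\psi)=\int\varphi\,d\rho+\int\psi\,d\mu$, and

$$\frac{d}{dt}F(\psi+tv)\Big|_{t=0}=\int v\,d(\mu-\nu),\qquad \frac{d^2}{dt^2}F(\psi+tv)\Big|_{t=0}=\frac1\varepsilon\int\mathrm{Var}_{\pi_x}(v)\,d\rho.\tag{1}$$

One Sinkhorn step replaces $\psi$ with

$$\psi^+(y)=\varepsilon\log\int e^{(\langle x,y\rangle-\varphi(x))/\varepsilon}d\rho(x)=\psi(y)+\varepsilon\log\frac{d\nu}{d\mu}(y).$$

By standard duality (Nutz, 2021), $\min F$ is the value of (P), and it is attained at a continuous fixed point $\psi^\varepsilon$ of this step. We write $\varphi^\varepsilon$, $\pi_x^\varepsilon$, $\pi^\varepsilon$ for the associated objects. The plan $\pi^\varepsilon$ solves (P). Integrating $\log(d\pi^\varepsilon/d\pi)$ against it gives

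$$\Delta(\psi):=F(\psi)-\min F=\varepsilon\,\mathrm{KL}(\pi^\varepsilon|\pi)=\varepsilon\int\mathrm{KL}(\pi^\varepsilon_x|\pi_x)\,d\rho.\tag{2}$$

### 2.2 The Algorithm

There are two parameters, a radius $r\in(0,1/4]$ and a step size $s\in(0,1]$. Put $\eta_k=2^k\varepsilon$, and let $K$ be the least integer with $\eta_K\ge2\kappa/r$. The following objects are built from the current potential $\psi$.

**Local norms.** For $y\in\mathcal Y$ and $\eta\ge\varepsilon$, consider the probability measure

$$q_{y,\eta}(dx)\propto e^{(\langle x,y\rangle-\varphi(x))/\eta}\rho(dx).$$

For $\eta=\varepsilon$ it is the law of $x$ given $y$ under $\pi$. For larger $\eta$ it is a reheated version of that law. Define

$$\Sigma_{y,\eta}=\mathrm{Cov}(q_{y,\eta})+\varepsilon^2I,\qquad \|z\|_{y,\eta}=\frac{|\Sigma_{y,\eta}^{1/2}z|}{\eta},\qquad V_{y,\eta}=\det\Sigma_{y,\eta}^{1/2}.$$

Apart from the term $\varepsilon^2I$, this norm is the Fisher metric of the family $y\mapsto q_{y,\eta}$.

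**Clusters.** For $0\le k\le K$, build a set $A_k\subset\mathcal Y$ greedily. As long as some $y\in\mathcal Y$ satisfies $\|y-a\|_{a,\eta_k}>r$ for every $a$ already chosen, add it. The procedure stops because $\mathcal Y$ is compact and $\Sigma_{a,\eta_k}\succeq\varepsilon^2I$. Since $\Sigma^{1/2}_{a,\eta_K}\preceq2\kappa I$, the set $A_K$ is a single point.

Objects indexed by $a\in A_k$ are always taken at temperature $\eta_k$. On $\mathcal Y$, set

$$\zeta_a(y)=\Big(2-\frac{\|y-a\|_a}{r}\Big)_+,\qquad \chi_a=\frac{\zeta_a}{\sum_{a'\in A_k}\zeta_{a'}}.$$

The denominator is at least $1$. For $k<K$, let $\mathcal P_k$ be the set of pairs $(a,b)\in A_k\times A_{k+1}$ such that $\xi_{ab}:=\chi_a\chi_b$ is not identically zero. The functions $\xi_{ab}$ form a partition of unity on $\mathcal Y$. They are the clusters of level $k$.

**Directions.** With $\sigma_{ab}=\int\xi_{ab}\,d(\nu-\mu)$, define

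$$v_k=\eta_k\sum_{(a,b)\in\mathcal P_k}\frac{\sigma_{ab}}{V_a+|\sigma_{ab}|}\,\xi_{ab}.\tag{3}$$

**Reheated Sinkhorn.** At each iteration, draw $k$ uniformly from $\{-1,0,\dots,K-1\}$. If $k=-1$, replace $\psi$ with $\psi^+$. Otherwise replace $\psi$ with $\psi+s\,v_k$.

### 2.3 Non-asymptotic Convergence

**Theorem 2.1.** *There are $r,s,c>0$, depending only on $d$ and $\kappa$, with the following property. Under Assumption 1, for every $\psi_0\in C(\mathcal Y)$, the gaps $\Delta(\psi_j)$ of the iterates are nonincreasing and*

$$\mathbb E\,\Delta(\psi_j)\le\Big(1-\frac{c}{\log^2(1/\varepsilon)}\Big)^j\Delta(\psi_0).$$

*The same bound holds deterministically if each iteration takes the best of the $K+1$ possible steps.*

**Remark 2.1 (Cost).** If $\rho$ has $n$ atoms and $\mu$ has $N$ atoms, a randomized iteration takes $O(nN)$ real-arithmetic operations and $O(n+N)$ memory, like a Sinkhorn iteration (Appendix A.1). If $\rho$ is continuous, it requires the moments of order at most two of the Gibbs kernel at up to three temperatures.

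**Remark 2.2 (Constants).** The constants come from packing arguments and grow at least exponentially with $d$, so the theorem concerns fixed dimension. They do not depend on $\mu$.

**Corollary 2.2.** *Start from $\psi_0=0$ and let $\delta\in(0,1/2]$.*

*(i) Under Assumption 1, $O\big(\log^2\frac1\varepsilon\,\log\frac1{\varepsilon\delta}\big)$ iterations give $\mathbb E\,\mathrm{KL}(\pi^\varepsilon|\pi)\le\delta$.*

*(ii) Suppose $\rho=\bar\rho$. For a suitable $\varepsilon$, $O(\log^3\frac1\delta)$ iterations solve the unregularized dual problem to accuracy $\delta$:*

$$0\le\mathbb E\Big[\int\varphi\,d\rho+\int\varphi^*d\mu\Big]-\max_{\pi'\in\Pi(\rho,\mu)}\int\langle x,y\rangle\,d\pi'\le\delta,$$

*where $\varphi^*(z)=\max_{x\in\mathcal X}\langle x,z\rangle-\varphi(x)$.*

The proof is in Appendix A.2. In the semi-discrete case, neither count depends on the number of atoms.

### 2.4 Changing the Temperature Is Not Enough

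In $\varepsilon$-scaling, one applies ordinary Sinkhorn steps at varying temperatures and carries the potential from one step to the next. This cannot give Corollary 2.2, even with schedules that are adaptive or not monotone.

**Proposition 2.3.** *There are a density $\rho$ on an interval with values in $\{1,2\}$, a target $\mu$ with two atoms, and $\beta>0$ with the following property. Apply $j$ Sinkhorn steps at arbitrary temperatures to $\psi_0=0$. For every $\varepsilon>0$, the marginal $\nu$ of the resulting plan at temperature $\varepsilon$ satisfies*

$$\|\nu-\mu\|_{\mathrm{TV}}\ge\frac{\beta}{j+1}-3\varepsilon.$$

On this instance, a marginal error of $\varepsilon$ takes $\Omega(1/\varepsilon)$ steps with any schedule, and $O(\log^3(1/\varepsilon))$ reheated steps. The proof is in Appendix A.3.

**Notation.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $d$ and $\kappa$. They also apply to norms and measures, and to centered ellipsoids in the sense of inclusion. We write $\lambda(f)=\int f\,d\lambda$, and $|U|$ for the volume of $U$. The radius $r$ is fixed after Lemma 4.2, and then $K\asymp\log(1/\varepsilon)$.

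## 3 A MULTISCALE ESTIMATE OF THE DUAL GAP

Measure the residual at each level by

$$\mathcal R_{-1}=\varepsilon\,\mathrm{KL}(\mu|\nu),\qquad \mathcal R_k=\eta_k\sum_{(a,b)\in\mathcal P_k}\frac{\sigma_{ab}^2}{V_a+|\sigma_{ab}|},\qquad \mathcal R=\sum_{k=-1}^{K-1}\mathcal R_k.$$

The first estimate says that each step gains its own residual.

**Theorem 3.1 (Descent).** *There is $s=s(d,\kappa)\in(0,1]$ such that, for every $\psi$ and $0\le k<K$,*

$$F(\psi^+)\le F(\psi)-\mathcal R_{-1},\qquad F(\psi+s\,v_k)\le F(\psi)-\tfrac s2\,\mathcal R_k.$$

The second says that the residuals together detect the whole gap.

**Theorem 3.2 (Multiscale error bound).** *For every $\psi$, we have $\Delta(\psi)\lesssim K\,\mathcal R$.*

*Proof of Theorem 2.1.* By Theorem 3.1, no step increases $F$, and the average decrease over the $K+1$ steps is at least $s\mathcal R/(2K+2)$. By Theorem 3.2, this is $\gtrsim\Delta(\psi)/K^2$. The best step does at least as well as the average. ∎

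**Remark 3.1 (Stopping criterion).** The two theorems give

$$K^{-1}\mathcal R\lesssim\varepsilon\,\mathrm{KL}(\pi^\varepsilon|\pi)\lesssim K\mathcal R.$$

Thus the divergence from the unknown optimal plan can be computed, up to logarithms, from any candidate potential.

## 4 GEOMETRY OF THE CLUSTERS

Fix $\psi$ from now on. With $\varphi^*$ as in Corollary 2.2, define

$$D(x,z)=\varphi(x)+\varphi^*(z)-\langle x,z\rangle,\qquad S_y(h)=\{x\in\mathcal X: D(x,y)\le h\}.$$

For $y\in\mathcal Y$, the function $D(\cdot,y)$ is convex. It is $1$-Lipschitz on $\mathbb R^d$, because $\nabla\varphi(x)$ is the mean of $\pi_x$. Its minimum over $\mathcal X$ is $0$, attained at some point $x_y$. Hence $S_y(1)=\mathcal X$, and

$$S_y(\lambda h)\subset x_y+\lambda\,(S_y(h)-x_y)\qquad(\lambda\ge1).\tag{4}$$

We use two companions of $q_{y,\eta}$, both normalized to be probability measures:

$$\bar q_{y,\eta}(d\bar x)\propto\mathbf 1_{\mathcal X}(\bar x)\,e^{-D(\bar x,y)/\eta}d\bar x,\qquad \tilde q_{y,\eta}(d\bar x,dx)\propto e^{-D(x,y)/\eta}\gamma(d\bar x,dx).$$

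The second marginal of $\tilde q_{y,\eta}$ is $q_{y,\eta}$. Its first marginal is $\asymp\bar q_{y,\eta}$, since $|D(x,y)-D(\bar x,y)|\le\kappa\eta$. At temperature $\varepsilon$, Bayes' formula reads

$$\gamma(d\bar x,dx)\,\pi_x(dy)=\nu(dy)\,\tilde q_{y,\varepsilon}(d\bar x,dx).\tag{5}$$

Fix $y_0\in\mathcal Y$. For $|\bar x-x|\le\kappa\varepsilon$ we also have

$$\pi_{\bar x}=\frac{e^f\pi_x}{\pi_x(e^f)},\qquad f(y)=\frac{\langle\bar x-x,\,y-y_0\rangle}{\varepsilon},\qquad |f|\le\kappa,\tag{6}$$

and $f$ does not depend on $\psi$.

Let $E_{y,\eta}$ be the image of the closed unit ball under $\Sigma_{y,\eta}^{1/2}$, so that $\eta\|z\|_{y,\eta}=\max_{x\in E_{y,\eta}}\langle x,z\rangle$. This ellipsoid has the shape of the section $S_y(\eta)$.

**Lemma 4.1.** *There are constants $c_0,C_0>0$ such that, for $y\in\mathcal Y$ and $\eta\ge\varepsilon$, some point $o_{y,\eta}$ satisfies*

$$o_{y,\eta}+c_0E_{y,\eta}\subset S_y(\eta),\qquad S_y(\lambda\eta)\subset o_{y,\eta}+C_0\lambda E_{y,\eta}\quad(\lambda\ge1).\tag{7}$$

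*Moreover,*

$$\int_{\mathcal X}e^{-D(x,y)/\eta}dx\asymp V_{y,\eta},\qquad \bar q_{y,\eta}\big(D(\cdot,y)\big)\lesssim\eta,\tag{8}$$

$$|\psi^+(y)-\varphi^*(y)|\lesssim\varepsilon\log(1/\varepsilon).\tag{9}$$

*Proof.* John's theorem gives a point $o$ and a centered ellipsoid $J$ with $o+J\subset S_y(\eta)\subset o+dJ$. By (4), $S_y(\lambda\eta)\subset o+3d\lambda J$ for $\lambda\ge1$. In affine coordinates where $o+J$ is the unit ball, it follows that

$$e^{-1}\mathbf 1_{\{|x|\le1\}}\le\mathbf 1_{\mathcal X}\,e^{-D(\cdot,y)/\eta}\le e^{1-|x|/(3d)}.$$

This proves (8) with $|J|$ in place of $V_{y,\eta}$, using $De^{-D/\eta}\le2\eta e^{-D/(2\eta)}$ for the second bound. It also shows that the standard deviation of $\langle\cdot,z\rangle$ under $\bar q_{y,\eta}$ is $\asymp h_J(z):=\max_{x\in J}\langle x,z\rangle$.

Comparable probability measures have comparable variances, and $|\bar x-x|\le\kappa\varepsilon$ under $\tilde q_{y,\eta}$. Therefore

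$$|\Sigma_{y,\eta}^{1/2}z|\asymp h_J(z)+\varepsilon|z|.$$

The set $\mathcal X$ has volume at least $1/\kappa$ and diameter at most $1$, so its width is $\gtrsim1$ in every direction. Since $\mathcal X=S_y(\eta/\varepsilon)\subset o+3d\varepsilon^{-1}J$, we get $h_J(z)\gtrsim\varepsilon|z|$. Thus $E_{y,\eta}\asymp J$, which gives (7) and (8).

Finally, $\psi^+(y)-\varphi^*(y)=\varepsilon\log\int e^{-D(x,y)/\varepsilon}d\rho$. This integral is $\asymp V_{y,\varepsilon}$, and $\varepsilon^d\le V_{y,\varepsilon}\lesssim1$. This gives (9). ∎

**Lemma 4.2.** *There is $r_0=r_0(d,\kappa)\in(0,1/2]$ such that, if $y,y'\in\mathcal Y$ and $\|y'-y\|_{y,\eta}\le r_0$, then*

$$|D(x,y')-D(x,y)|\le\tfrac12D(x,y)+\eta\qquad(x\in\mathcal X),\tag{10}$$

*and $E_{y',\eta}\asymp E_{y,\eta}$. Also, $E_{y,2\eta}\asymp E_{y,\eta}$ for all $y\in\mathcal Y$.*

*Proof.* By (7),

$$|\langle x-o_{y,\eta},\,y'-y\rangle|\le C_0r_0\,(D(x,y)+\eta)\qquad(x\in\mathcal X).$$

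Take $C_0r_0\le1/2$. Then $\widetilde D=D(\cdot,y)-\langle\cdot-o_{y,\eta},\,y'-y\rangle$ has its minimum over $\mathcal X$ in $[-\eta/2,\eta/2]$. Since $D(\cdot,y')=\widetilde D-\min_{\mathcal X}\widetilde D$, we obtain (10).

In particular, $S_y(\eta)\subset S_{y'}(3\eta)$ and $S_{y'}(h)\subset S_y(2h+2\eta)$. Both comparisons of ellipsoids now follow from (7). ∎

We fix $r=r_0/2$. Lemma 4.2 then applies to $a$ and $y$ whenever $\chi_a(y)>0$.

Many sections can pass through one point, as many Laguerre cells can meet at one vertex. Their central parts, however, have bounded overlap. For $a\in A_k$, define the *core*

$$M_a=o_a+\tfrac{c_0}{2}E_a\subset S_a(\eta_k).$$

**Lemma 4.3.** *Let $0\le k<K$.*

*(i) At each $y\in\mathcal Y$, only $O(1)$ of the functions $\xi_{ab}$, $(a,b)\in\mathcal P_k$, are nonzero. Each $a\in A_k$ belongs to $O(1)$ pairs of $\mathcal P_k$.*

*(ii) For $(a,b)\in\mathcal P_k$ and $y,y'\in\mathcal Y$, we have $|\xi_{ab}(y)-\xi_{ab}(y')|\lesssim\|y-y'\|_a$.*

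*(iii) There are convex sets $U_a\subset S_a(14\eta_k)$ with $\sum_{a\in A_k}\mathbf 1_{U_a}\lesssim1$ such that, for $(a,b)\in\mathcal P_k$,*

$$M_a\cup M_b\subset U_a,\qquad |M_a|\asymp|M_b|\asymp|U_a|\asymp V_a.$$

*Proof.* Two distinct points of one net are at distance greater than $r$ in the norm of one of them. Comparing volumes gives a packing principle: if a family of points of one net has norms comparable to a common norm, and has diameter $O(1)$ in that norm, then it has $O(1)$ elements.

(i) If $\xi_{ab}(y)>0$, then by Lemma 4.2 the norms $\|\cdot\|_a$, $\|\cdot\|_b$ and $\|\cdot\|_{y,\eta_k}$ are comparable, and $a,b,y$ are at mutual distances $O(1)$. Both claims follow from the packing principle.

(ii) By symmetry we may assume $\xi_{ab}(y)>0$. Since $0\le\xi_{ab}\le1$, we may also assume that $\|y-y'\|_a$ is below a small constant. Then the norms at $y$ and $y'$, at both temperatures, are $\asymp\|\cdot\|_a$. Only $O(1)$ functions $\zeta$ of levels $k$ and $k+1$ are nonzero at $y$ or $y'$, and each changes by $O(\|y-y'\|_a)$ between these points. The denominators in $\chi_a$ and $\chi_b$ are at least $1$, so (ii) follows.

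(iii) Write $\eta=\eta_k$. If $\xi_{ab}(y)>0$, then (10) gives $S_b(2\eta)\subset S_y(6\eta)\subset S_a(14\eta)$, and $E_b\asymp E_a$. So for a small constant $c_1>0$, the convex set

$$U_a=\{x:\ x+c_1E_a\subset S_a(14\eta)\}$$

contains $M_a$ and $M_b$. The volume estimates follow from (7).

Suppose $x\in U_a\cap U_{a'}$. The function $\ell=D(\cdot,a)-D(\cdot,a')$ is affine with gradient $a'-a$. It satisfies $\ell\le14\eta$ on $x+c_1E_a$, and $\ell(x)\ge-14\eta$. Hence $\|a-a'\|_a\le28/c_1$, and $\ell\ge-42\eta$ on $x+c_1E_a$.

It follows that $x+c_1E_a\subset S_{a'}(56\eta)$, so $E_a\lesssim E_{a'}$ by (7). By symmetry $E_a\asymp E_{a'}$. The packing principle now bounds the number of sets $U_{a'}$ containing $x$. ∎

## 5 SMOOTHNESS ALONG THE CLUSTERS

In general, (1) only bounds the curvature of $F$ by a multiple of $1/\varepsilon$. Along a cluster of level $k$, this improves to $1/\eta_k$.

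**Proposition 5.1.** *Let $(a,b)\in\mathcal P_k$ and $\|\psi'-\psi\|_\infty\le\eta_k$. Let $\pi'_x$ and $\nu'$ be associated with $\psi'$, the clusters remaining those of $\psi$. Then*

$$\nu'(\xi_{ab})\lesssim V_a,\qquad \frac1\varepsilon\int\mathrm{Var}_{\pi'_x}(\xi_{ab})\,d\rho\lesssim\frac{V_a}{\eta_k}.$$

*Proof.* Write $\eta=\eta_k$, $\xi=\xi_{ab}$, $B=\{y\in\mathcal Y:\chi_a(y)>0\}$ and $S=S_a(\lambda\eta)$, where $\lambda$ is a large constant. Objects associated with $\psi'$ carry a prime. Note that $|D'-D|\le2\eta$.

*Outside $S$.* For $y\in B$ and $\bar x\in\mathcal X\setminus S$, (10) gives $D'(\bar x,y)\ge(\lambda/2-3)\eta$. Apply (8) to $\psi'$ at temperature $\varepsilon$. For $\lambda$ large enough, Markov's inequality gives

$$\tilde q'_{y,\varepsilon}(\bar x\notin S)\le\frac{\varepsilon}{2\eta}\le\frac12\qquad(y\in B).$$

By (5), $\frac12\nu'(B)\le\bar\rho(S)\lesssim V_a$, which proves the first claim. By (5) again,

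$$\frac1\varepsilon\int_{\{\bar x\notin S\}}\mathrm{Var}_{\pi'_x}(\xi)\,d\gamma\le\frac1\varepsilon\int_{\{\bar x\notin S\}}\pi'_x(B)\,d\gamma\le\frac{\nu'(B)}{2\eta}\lesssim\frac{V_a}{\eta}.$$

*Inside $S$.* By (6) and $\bar\rho\le\kappa$, it suffices to bound $\varepsilon^{-1}\int_S\mathrm{Var}_{\pi'_x}(\xi)\,dx$. Use the coordinates

$$x=o_a+\Sigma_a^{1/2}\hat x,\qquad \hat y=\Sigma_a^{1/2}(y-a)/\eta.$$

Then $\pi'_x$ is proportional to $e^{(\eta/\varepsilon)\langle\hat x,\hat y\rangle}$ times a fixed measure.

Let $P$ be the Euclidean projection onto the unit ball. The function $\xi$ takes values in $[0,1]$, vanishes where $|\hat y|\ge1/2$, and is $O(1)$-Lipschitz in $\hat y$ by Lemma 4.3. Therefore

$$|\xi(y_1)-\xi(y_2)|^2\lesssim|P\hat y_1-P\hat y_2|^2\le\langle P\hat y_1-P\hat y_2,\ \hat y_1-\hat y_2\rangle.$$

The vector field $W(\hat x)=\int P\hat y\,d\pi'_x$ is smooth on $\mathbb R^d$ and bounded by $1$. Its divergence is

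$$\operatorname{div}W=\frac{\eta}{2\varepsilon}\iint\langle P\hat y_1-P\hat y_2,\ \hat y_1-\hat y_2\rangle\,d\pi'_x\,d\pi'_x\ \gtrsim\ \frac\eta\varepsilon\,\mathrm{Var}_{\pi'_x}(\xi).$$

By (7), $S$ lies in the ball $\{|\hat x|\le C_0\lambda\}$. The integral of $\operatorname{div}W$ over this ball is $O(1)$ by the divergence theorem. Since $dx=V_a\,d\hat x$, the second claim follows. ∎

*Proof of Theorem 3.1.* The Sinkhorn step decreases $\mu(\psi)$ by $\varepsilon\,\mathrm{KL}(\mu|\nu)$. It changes $\varphi(x)$ by $\varepsilon\log\pi_x(d\mu/d\nu)$, whose $\rho$-integral is nonpositive by Jensen's inequality. This gives the first bound.

For $k\ge0$ we have $\|v_k\|_\infty\le\eta_k$, and the derivative of $t\mapsto F(\psi+tv_k)$ at $0$ is $-\mathcal R_k$. Write a variance as half the mean squared difference at two independent points. Only $O(1)$ terms of (3) are nonzero at these two points. Hence, for $t\in[0,1]$, Cauchy–Schwarz and Proposition 5.1 give

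$$\frac{d^2}{dt^2}F(\psi+tv_k)\lesssim\eta_k^2\sum_{(a,b)\in\mathcal P_k}\frac{\sigma_{ab}^2}{(V_a+|\sigma_{ab}|)^2}\,\frac{V_a}{\eta_k}\le\mathcal R_k.$$

Taylor's formula concludes the proof for a small constant $s$. ∎

## 6 STRONG CONVEXITY AT EVERY TEMPERATURE

We now prove Theorem 3.2. Write $\Delta=\Delta(\psi)$ and $u=\varphi^\varepsilon-\varphi$. We first construct a linearized version $g$ of $-u$. We then bound its oscillations at every temperature, and finally pair them with the residuals.

### 6.1 Interpolation Toward the Optimum

The function $\omega=(\varphi^\varepsilon)^*-\varphi^*$ is continuous and bounded on $\mathbb R^d$. For $x\in\mathcal X$ and $t\in[0,1]$, set

$$\varphi_t(x)=\sup_{z\in\mathbb R^d}\ \langle x,z\rangle-\varphi^*(z)-t\,\omega(z),\qquad g=\omega\circ\nabla\varphi,\qquad h_t=\varphi_t-\varphi+tg.$$

The function $\varphi_t(x)$ is jointly convex in $(t,x)$, with $\varphi_0=\varphi$ and $\varphi_1=\varphi^\varepsilon$ on $\mathcal X$. Taking $z=\nabla\varphi(x)$ shows that $h_t\ge0$. We also set $\mathfrak e(\bar x,x)=u(\bar x)-u(x)$, which accounts for the discretization of the source.

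**Proposition 6.1.** *We have $\int\mathfrak e^2\,d\gamma\lesssim\varepsilon\Delta$, and*

$$\int_{\mathcal X}h_t\,dx\lesssim t^2\Delta\qquad(0\le t\le1).\tag{11}$$

*Proof.* With $f$ as in (6), we have $\mathfrak e=\varepsilon\log\big(\pi_x^\varepsilon(e^f)/\pi_x(e^f)\big)$. Pinsker's inequality gives $\mathfrak e^2\lesssim\varepsilon^2\,\mathrm{KL}(\pi_x^\varepsilon|\pi_x)$, and the first claim follows from (2).

Next, let $p=d\pi_x^\varepsilon/d\pi_x$ and $\lambda=\pi_x(e^f)/\pi^\varepsilon_x(e^f)$. By (6),

$$\mathrm{KL}(\pi^\varepsilon_{\bar x}|\pi_{\bar x})+(\lambda-1-\log\lambda)=\frac{\pi_x\big(e^f(p\log p-p+1)\big)}{\pi_x^\varepsilon(e^f)}\le e^{2\kappa}\,\mathrm{KL}(\pi_x^\varepsilon|\pi_x).$$

Integrating against $\gamma$ gives $\varepsilon\int_{\mathcal X}\mathrm{KL}(\pi_x^\varepsilon|\pi_x)\,dx\lesssim\Delta$.

For all $x,x'$, the Gibbs variational inequality gives

$$\varphi(x')-\varphi(x)=\varepsilon\log\int e^{\langle x'-x,y\rangle/\varepsilon}d\pi_x\ \ge\ \langle x'-x,\nabla\varphi^\varepsilon(x)\rangle-\varepsilon\,\mathrm{KL}(\pi_x^\varepsilon|\pi_x).$$

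Optimizing over $x'\in\mathcal X$ yields $D(x,\nabla\varphi^\varepsilon(x))\le\varepsilon\,\mathrm{KL}(\pi_x^\varepsilon|\pi_x)$. Hence

$$\int_{\mathcal X}D(x,\nabla\varphi^\varepsilon(x))\,dx\lesssim\Delta.\tag{12}$$

Now consider the convex function $Q(t)=\int_{\mathcal X}\varphi_t\,dx$. For $H$ large, let

$$\mathcal B_t=\{(x,l):x\in\mathcal X,\ \varphi_t(x)\le l\le H\}.$$

Then $\mathcal B_t=(1-t)\mathcal B_0+t\mathcal B_1$. Indeed, the right side has top face $\mathcal X\times\{H\}$, and its lower boundary has Legendre transform $(1-t)\varphi^*+t(\varphi^\varepsilon)^*$. By Minkowski's theorem on mixed volumes, $|\mathcal B_t|$ is a polynomial in $t$ of degree at most $d+1$. The same is therefore true of $Q$.

Let $x$ be interior to $\mathcal X$. The maximizers defining $\varphi_t(x)$ stay in a compact set. At $t=0$ and $t=1$ they are unique, equal to $\nabla\varphi(x)$ and $\nabla\varphi^\varepsilon(x)$. So the one-sided derivatives of $t\mapsto\varphi_t(x)$ at these endpoints are $-g(x)$ and $-\omega(\nabla\varphi^\varepsilon(x))$. By dominated convergence,

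$$\int_{\mathcal X}h_t\,dx=Q(t)-Q(0)-tQ'(0)\le\frac{t^2}2\max_{[0,1]}Q'',$$

$$\int_0^1t\,Q''(t)\,dt=Q(0)-Q(1)+Q'(1)=\int_{\mathcal X}D(x,\nabla\varphi^\varepsilon(x))\,dx.$$

The polynomial $Q''$ is nonnegative on $[0,1]$ and has degree at most $d-1$. Equivalence of norms in finite dimension gives $\max_{[0,1]}Q''\lesssim\int_0^1tQ''(t)\,dt$. With (12), this proves (11). ∎

### 6.2 Local Variance Bounds

Proposition 4.1 of Delalande (2022) applies the Prékopa–Leindler inequality to the weight $e^{-\varphi}$. We apply it at all temperatures, with all linear tilts, and on all convex subsets. The linearization below goes back to Bobkov and Ledoux (2000).

**Lemma 6.2.** *Let $U\subset\mathcal X$ be convex with nonempty interior, and let $p$ be the probability measure proportional to $\mathbf 1_Ue^{-D(\cdot,y)/\eta}dx$. Then*

$$\mathrm{Var}_p(g)\le2\eta\,\liminf_{t\downarrow0}\ t^{-2}\,p(h_t).$$

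*Proof.* By Prékopa's theorem (1973), marginals of log-concave functions are log-concave. Thus $t\mapsto\log p\big(e^{(\varphi-\varphi_t)/\eta}\big)$ is concave. It vanishes at $0$, where its right derivative is $p(g)/\eta$. With $\bar g=g-p(g)$, we get $p\big(e^{(t\bar g-h_t)/\eta}\big)\le1$. Since $h_t\ge0$,

$$p\big(e^{t\bar g/\eta}\big)-1\le p\big(e^{t\bar g/\eta}(1-e^{-h_t/\eta})\big)\le e^{t\|\bar g\|_\infty/\eta}\,\frac{p(h_t)}{\eta}.$$

Divide by $t^2$ and let $t\downarrow0$. ∎

Let $g_a$ be the Lebesgue average of $g$ over the core $M_a$, and let

$$G(y)=\int\big(g(\bar x)+\mathfrak e(\bar x,x)\big)\,d\tilde q_{y,\varepsilon}.$$

**Proposition 6.3.** *For $0\le k<K$,*

$$\sum_{(a,b)\in\mathcal P_k}V_a\,(g_a-g_b)^2\lesssim\eta_k\Delta.\tag{13}$$

*Moreover,*

$$\int\sum_{a\in A_0}\chi_a(y)\,(G(y)-g_a)^2\,d\nu(y)\lesssim\varepsilon\Delta.\tag{14}$$

*Proof.* Let $p_a$ be the probability measure proportional to $\mathbf 1_{U_a}e^{-D(\cdot,a)/\eta_k}dx$. By Lemma 4.3, its density is $\asymp\mathbf 1_{U_a}/V_a$. The uniform laws on $M_a$ and $M_b$ are therefore $\lesssim p_a$, so $(g_a-g_b)^2\lesssim\mathrm{Var}_{p_a}(g)$.

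Each $a$ belongs to $O(1)$ pairs, and $\sum_aV_a\,p_a\lesssim\mathbf 1_{\mathcal X}\,dx$. Lemma 6.2 thus bounds the left side of (13) by a constant times $\eta_k\liminf_{t\downarrow0}t^{-2}\int_{\mathcal X}h_t\,dx$. Now apply (11).

For (14), suppose $a\in A_0$ and $\chi_a(y)>0$. Then $M_a\subset S_y(3\varepsilon)$ and $|M_a|\asymp V_{y,\varepsilon}$. By (8), the uniform law on $M_a$ is $\lesssim\bar q_{y,\varepsilon}$. So is the first marginal of $\tilde q_{y,\varepsilon}$. Hence

$$(G(y)-g_a)^2\lesssim\mathrm{Var}_{\bar q_{y,\varepsilon}}(g)+\tilde q_{y,\varepsilon}(\mathfrak e^2).$$

By (5), $\int\tilde q_{y,\varepsilon}\,d\nu=\gamma$, and so $\int\bar q_{y,\varepsilon}\,d\nu\lesssim\mathbf 1_{\mathcal X}\,dx$. Integrate against $\nu$ and use Lemma 6.2, Fatou's lemma and Proposition 6.1. ∎

### 6.3 Proof of Theorem 3.2

Far from the optimum, $\mu$ may put much more mass than $V_a$ on a cluster, and Cauchy–Schwarz is then too lossy. We handle this with a stopping argument of Calderón–Zygmund type.

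**Step 1: two pointwise bounds.** Put $w=\psi^+-\psi^\varepsilon$. Since $h_1=u+g$, we have

$$-u(x)=g(\bar x)+\mathfrak e(\bar x,x)-h_1(\bar x).$$

Also $\Delta=-\rho(u)+\mu(\psi-\psi^\varepsilon)$ and $\mu(\psi-\psi^+)=\mathcal R_{-1}$. With (5), this gives

$$\Delta=\mathcal R_{-1}+\nu(G)-\bar\rho(h_1)+\mu(w).\tag{15}$$

Since $\psi^\varepsilon$ is a fixed point of the Sinkhorn step, $w(y)=-\varepsilon\log q_{y,\varepsilon}(e^{-u/\varepsilon})$. Jensen's inequality gives the first bound:

$$w(y)\le-G(y)+\int h_1(\bar x)\,d\tilde q_{y,\varepsilon}.\tag{16}$$

Applying (9) to $\psi$ and to $\psi^\varepsilon$ gives $w\le-\omega+O(\varepsilon K)$ on $\mathcal Y$. Taking $z=y$ in the definition of $\varphi_t(x)$ gives

$$-t\,\omega(y)\le D(x,y)-t\,g(x)+h_t(x).$$

Suppose $a\in A_k$ and $\chi_a(y)>0$, so that $D(\cdot,y)\le3\eta_k$ on $M_a$. Averaging over $M_a$ gives the second bound, for $0<t\le1$:

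$$w(y)\le-g_a+\frac1{t|M_a|}\int_{M_a}h_t\,dx+O\big((t^{-1}+K)\,\eta_k\big).\tag{17}$$

**Step 2: the stopping level.** Given $y$, draw independent points $a_k\in A_k$, $0\le k\le K$, choosing $a_k=a$ with probability $\chi_a(y)$. Let $\mathbb P_\mu$ and $\mathbb P_\nu$ be the laws of $(y,a_0,\dots,a_K)$ when $y\sim\mu$ and $y\sim\nu$ respectively. Put $m=d\mu/d\nu$, and let $\theta\in(0,1]$ be a constant chosen in Step 3.

Call a pair $(a,b)\in\mathcal P_k$ *heavy* if $\mu(\xi_{ab})>\nu(\xi_{ab})+V_a$, and *light* otherwise. A level $k\ge0$ is heavy if $(a_k,a_{k+1})$ is heavy. Level $-1$ is heavy if $m(y)>1+\theta$. Let $\tau\in\{-1,\dots,K\}$ be the least $k$ such that none of the levels $k,\dots,K-1$ is heavy.

Proposition 5.1 gives $\nu(\xi_{ab})\lesssim V_a$. Consequently,

$$\text{for light pairs:}\qquad \mu(\xi_{ab})\lesssim V_a,\qquad \frac{\sigma_{ab}^2}{V_a}\lesssim\frac{\sigma_{ab}^2}{V_a+|\sigma_{ab}|};\tag{18}$$

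$$\text{for heavy pairs:}\qquad \mu(\xi_{ab})\lesssim|\sigma_{ab}|\le\frac{2\sigma_{ab}^2}{V_a+|\sigma_{ab}|}.\tag{19}$$

**Step 3: absorbing the remainders.** In (15), bound $w(y)$ by (16) when $\tau=-1$, and by (17) with $a=a_\tau$ when $\tau\ge0$.

On $\{\tau=-1\}$ we have $m\le1+\theta$. By (5), the last term of (16) contributes at most $(1+\theta)\bar\rho(h_1)$. Together with the term $-\bar\rho(h_1)$ in (15), this is $O(\theta\Delta)$ by (11).

Next, $\mathbb P_\mu(\tau=k,\ a_k=a)\lesssim V_a$ for $0\le k\le K$ and $a\in A_k$. For $k<K$, this holds because $(a_k,a_{k+1})$ is then light and $a$ belongs to $O(1)$ pairs. For $k=K$, it holds because $S_a(\eta_K)=\mathcal X$, so that $V_a\asymp1$. The cores of one level have bounded overlap. The integral term in (17) therefore contributes at most a constant times

$$\frac Kt\int_{\mathcal X}h_t\,dx\lesssim Kt\,\Delta.$$

The constants in these two estimates do not depend on $\theta$ or $t$. Choose $t=\theta/K$, with $\theta=\theta(d,\kappa)$ so small that the two contributions total at most $\Delta/2$. Define $Z_{-1}=G(y)$, $Z_k=g_{a_k}$ for $k\ge0$, and

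$$\Lambda=\mathbb E_\mu\big[\eta_\tau\mathbf 1_{\{\tau\ge0\}}\big].$$

We obtain

$$\tfrac12\Delta\le\mathcal R_{-1}+\mathbb E_\nu Z_{-1}-\mathbb E_\mu Z_\tau+O(K\Lambda).\tag{20}$$

**Step 4: the price of stopping.** We have $\mathcal R_{-1}=\varepsilon\int(m\log m-m+1)\,d\nu$. The integrand is $\gtrsim(m-1)^2$ where $m\le2$, and $\gtrsim m$ where $m>1+\theta$. Together with (19), this gives

$$\eta_k\,\mathbb P_\mu(\text{level }k\text{ is heavy})\lesssim\mathcal R_k\qquad(-1\le k<K),$$

where $\eta_{-1}=\varepsilon/2$. If $\tau\ge0$, then level $\tau-1$ is heavy. Since the temperatures are geometric,

$$\sum_{k=-1}^{K-1}\eta_k\,\mathbb P_\mu(\tau>k)\le\Lambda\lesssim\mathcal R.\tag{21}$$

**Step 5: telescoping.** The variable $Z_K$ is constant, because $A_K$ is a single point. Hence

$$\mathbb E_\nu Z_{-1}-\mathbb E_\mu Z_\tau=\sum_{k=-1}^{K-1}T_k,\qquad T_k=\mathbb E_\nu[Z_k-Z_{k+1}]-\mathbb E_\mu\big[(Z_k-Z_{k+1})\mathbf 1_{\{\tau\le k\}}\big].$$

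We claim that

$$T_k^2\lesssim\Delta\,\big(\mathcal R_k+\eta_k\,\mathbb P_\mu(\tau>k)\big).\tag{22}$$

For $k\ge0$, let $p_{ab}=\mathbb P_\mu(a_k=a,\ a_{k+1}=b,\ \tau>k)$. Then

$$T_k=\sum_{(a,b)\in\mathcal P_k}(g_a-g_b)(\sigma_{ab}+p_{ab}).$$

For a heavy pair, $p_{ab}=\mu(\xi_{ab})$, so

$$\frac{(\sigma_{ab}+p_{ab})^2}{V_a}=\frac{\nu(\xi_{ab})^2}{V_a}\lesssim\nu(\xi_{ab})\le p_{ab}.$$

For a light pair, (18) gives $p_{ab}\lesssim V_a$, and therefore

$$\frac{(\sigma_{ab}+p_{ab})^2}{V_a}\lesssim\frac{\sigma_{ab}^2}{V_a+|\sigma_{ab}|}+p_{ab}.$$

Cauchy–Schwarz and (13) now prove (22) for $k\ge0$.

For $k=-1$, we have $T_{-1}=\mathbb E_\nu\big[(Z_{-1}-Z_0)(1-m\mathbf 1_{\{\tau=-1\}})\big]$. Moreover,

$$\mathbb E_\nu\big(1-m\mathbf 1_{\{\tau=-1\}}\big)^2\le\int_{\{m\le2\}}(1-m)^2\,d\nu+\nu(m<\tfrac12)+2\,\mathbb P_\mu(\tau\ge0).$$

The first two terms are $\lesssim\mathcal R_{-1}/\varepsilon$. Cauchy–Schwarz and (14) prove (22) in this case as well.

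Summing over $k$, and using (21) and Cauchy–Schwarz, gives $\sum_k|T_k|\lesssim\sqrt{K\Delta\mathcal R}$. Then (20) becomes

$$\Delta\lesssim\sqrt{K\Delta\mathcal R}+K\mathcal R,$$

and so $\Delta\lesssim K\mathcal R$. ∎

## 7 CONCLUSION

For the quadratic cost in fixed dimension, and for sources satisfying Assumption 1, the polynomial dependence of Sinkhorn's algorithm on $1/\varepsilon$ can be reduced to $\log^2(1/\varepsilon)$ at the same order of cost per iteration. The result is global and uniform over all targets. It relies on a correction of the residual that ordinary $\varepsilon$-scaling lacks and cannot imitate.

We do not know whether the logarithms can be removed, whether the constants can be made polynomial in the dimension, or whether the convexity of $\mathcal X$ is needed. We have not tested the method numerically.

## A SUPPLEMENTARY MATERIAL

### A.1 Cost of an Iteration

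Suppose $\rho$ has $n$ atoms and $\mu$ has $N$ atoms. Computing $\varphi$, $\nu$ and the matrices $\Sigma_{y,\eta}$ at two temperatures takes $O(nN)$ operations, with kernel entries evaluated when needed.

By Lemma 4.3, the sets $U_a\subset\mathcal X$ have bounded overlap and volume $\gtrsim\varepsilon^d$. Hence $A_k$ has $O(\varepsilon^{-d})$ points. The balls of radius $\kappa\varepsilon$ around the atoms of $\rho$ cover $\mathcal X$, so $\varepsilon^{-d}\lesssim n$.

Building $A_k$, $A_{k+1}$ and the weights $\chi_a(y)$ by direct comparison therefore takes $O(nN)$ operations. Each target has $O(1)$ nonzero weights, so (3) can be evaluated within the same time and with $O(n+N)$ memory.

### A.2 Proof of Corollary 2.2

Let $\bar y$ be the mean of $\mu$. For $\psi=0$ we have $\varphi(x)\le\langle x,\bar y\rangle+|x|$. Testing (P) with $\rho\otimes\mu$ gives $\min F\ge\int\langle x,\bar y\rangle\,d\rho$. Thus $\Delta(0)\le1+\kappa$, and (i) follows from Theorem 2.1 and (2).

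In (ii), the lower bound holds because $\varphi(x)+\varphi^*(y)\ge\langle x,y\rangle$ on $\mathcal X\times\mathcal Y$. For the upper bound, (9) and $\mu(\psi^+)\le\mu(\psi)$ give

$$\rho(\varphi)+\mu(\varphi^*)\le\min F+\Delta(\psi)+O\big(\varepsilon\log(1/\varepsilon)\big).$$

The value $\min F$ of (P) is at most the unregularized maximum. Take $\varepsilon$ to be a small constant times $\delta^2$, and apply Theorem 2.1. ∎

### A.3 Proof of Proposition 2.3

Let $\rho$ have density $2$ on $[-\frac34,-\frac12]$ and density $1$ on $(-\frac12,0]$. Let $\mu=\frac12(\delta_0+\delta_1)$. Put $z=\psi(1)-\psi(0)+\frac12$, so that initially $z_0=\frac12$. At temperature $\eta$, the mass sent to the point $1$ is

$$\Gamma_\eta(z)=\int\frac{d\rho(x)}{1+e^{-(x+1/2-z)/\eta}},$$

and a Sinkhorn step maps $z$ to

$$\Phi_\eta(z)=z+\eta\log\frac{\Gamma_\eta(z)}{1-\Gamma_\eta(z)}.$$

Jensen's inequality gives $-\eta\Gamma_\eta'\le\Gamma_\eta(1-\Gamma_\eta)$, so $\Phi_\eta$ is nondecreasing. We also have $|\Gamma_\eta'|\le2\min(1,1/\eta)$. A change of variables gives

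$$\Gamma_\eta(0)-\tfrac12=\eta\int_0^{1/(4\eta)}\big(\tanh l-\tanh\tfrac l2\big)\,dl\ \ge\ c_2\min(\eta,1/\eta)$$

for an absolute constant $c_2\in(0,1/4]$. Hence, for $z\ge0$,

$$\Gamma_\eta(z)-\tfrac12\ge\min(1,1/\eta)\,\big(c_2\min(\eta,1)-2z\big).$$

Suppose $0\le z\le c_2/2$. A step can then decrease $z$ only if $\eta<2z/c_2$. Moreover $\Gamma_\eta(z)\ge\frac12-2z\ge\frac14$, so the logarithm in $\Phi_\eta(z)$ is at least $-11z$. For every $\eta>0$ we therefore have

$$\Phi_\eta(z)\ge z-22z^2/c_2.$$

Take $\beta=c_2/44$. If $z_j\ge\beta/(j+1)$, monotonicity gives

$$z_{j+1}\ge\frac\beta{j+1}\Big(1-\frac1{2(j+1)}\Big)\ge\frac\beta{j+2}.$$

By induction, $z_j\ge\beta/(j+1)$ for all $j$.

Finally, for $0\le z\le\frac12$, replacing the logistic function with an indicator gives

$$\Gamma_\varepsilon(z)\le\tfrac12-z+4\varepsilon\log2.$$

Since $\Gamma_\varepsilon$ is decreasing, $\nu(\{1\})=\Gamma_\varepsilon(z_j)\le\frac12-\frac{\beta}{j+1}+3\varepsilon$. ∎
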